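# Mean Aggregation Meets Gaussian Width: Optimal Feature Dimension for Lipschitz Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal-transport theory of mean-aggregation message passing neural networks (MPNNs) bounds the Euclidean Lipschitz constants of a network but leaves its width, the dimension of its node features, unrestricted. We show that a Lipschitz bound is already a width bound, uniformly over graphs of all sizes and densities. Take attributes in the unit ball of $\mathbb R^d$ and non-expansive layers; other Lipschitz constants rescale the error $\varepsilon$. We prove that (1) every depth-$L$ network is within $\varepsilon$, on all graphs and graphons simultaneously, of a depth-$L$ network of width $O(d(L+1)^{5/2}/\varepsilon^2)$ whose layer constants multiply to at most $\sqrt2$; (2) for fixed $L\ge1$ and small $\varepsilon$, the worst-case width has exact order $d\,\varepsilon^{-2}(\log\cdots\log(1/\varepsilon))^{-2/d}$, with $L$ logarithms, uniformly in $d$; (3) at fixed depth $L\ge1$ the exponent $2$ remains optimal under every degree floor $\alpha<1$, while without a floor a factor $\sqrt L$ is necessary at large depth; and (4) residual attention networks with Lipschitz scores and a bounded sum of branch Lipschitz constants compress to width $O(d/\varepsilon^2)$, whatever the number of layers, heads and tokens. Update maps are arbitrary Lipschitz maps, and we do not bound their internal size.

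## Table of Contents

1. Introduction and motivation.
2. Related work: transport metrics, width bounds, dimension reduction.
3. Preliminaries: inputs, networks and gain; Gaussian tools.
4. Gaussian width of node features: a sharp bound at every depth.
5. Compression: random projection and Lipschitz extension.
6. Optimal width at fixed depth: matching upper and lower bounds.
7. Depth and the degree floor: two further lower bounds.
8. Residual networks and attention: a depth-independent bound.
9. Discussion and limitations.

## 1 Introduction and motivation

A mean-aggregation layer compresses the distribution of a node's neighbors into finitely many averages. Their number is the width of the network. The recent paper [LD26] describes what such networks can see by a hierarchy of probability measures, the mean-IDMs, and proves stability and approximation results on graphon-signals whose degrees are at least $\alpha$. The hierarchy is infinite-dimensional from its first level, and the approximation results allow arbitrary widths. This leaves a basic quantitative question. **How much width can a network with bounded Lipschitz constants use, if the graph is arbitrary?**

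We answer it by following the Gaussian width of the set of all features that a layer can output. Averaging stays inside the convex hull, which has the same Gaussian width, and a Euclidean contraction cannot increase it. These two facts already give a bound exponential in the depth. We improve it by tracking the whole history of a node and using that all layers average over the same neighbors. For a non-expansive network of depth $L$, the Gaussian width of the features is then at most $O((L+1)^{1/4})$ times that of the attributes, and this is sharp (Theorem 4.1).

The first consequence is a Johnson–Lindenstrauss theorem for message passing (Theorem 5.4). Suppose the attributes lie in a ball of radius $r$ in $\mathbb R^d$, and let $\Lambda$ be the gain of the network, the product of its Euclidean layer constants as defined in Section 3. Then width

$$O\big((L+1)^{5/2}\,d\,(\Lambda r/\varepsilon)^2\big)$$

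suffices to reproduce its outputs within $\varepsilon$. One narrow network, of the same depth and gain at most $\sqrt2\Lambda$, works for every graph and graphon. No degree floor is needed.

We then determine the optimal width at fixed depth (Theorem 6.1). For $\Lambda=r=1$ and small $\varepsilon$, its order is

$$d\,\varepsilon^{-2d/(d+2)}\quad(L=0),\qquad\qquad \frac{d}{\varepsilon^{2}\,\big(\underbrace{\log\cdots\log}_{L}(1/\varepsilon)\big)^{2/d}}\quad(L\ge1),$$

with constants depending only on $L$. In particular, it is $\Theta(d/\varepsilon^2)$ when $L\ge1$ and $\varepsilon\ge\exp(-2^d)$. The lower bound holds on finite simple graphs, against every local architecture that ends with mean pooling and a continuous readout. For $L\ge1$ and $\alpha<1$, restricting to the domain of [LD26] saves at most logarithmic factors in $1/\varepsilon$ (Theorem 7.2). The exponent of $L$ is not settled: we place it between $1/2$ and $5/2$.

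Finally, attention also outputs convex combinations. For residual attention networks with Lipschitz scores and a bounded sum of branch Lipschitz constants, we obtain width $O(d/\varepsilon^2)$ with no dependence on depth (Theorem 8.1).

## 2 Related work

Transport distances adapted to message passing were introduced by Chen et al. [CLM22] and by Chuang and Jegelka [CJ22]. Böker et al. [BLH23] and Rauchwerger, Jegelka and Levie [RJL25] combined such distances with compactness to prove separation and universality for normalized-sum aggregation. The paper [LD26] treats mean aggregation, and Amran, Gilat and Levie [AGL26] cover sparse and dense graphs together. Their Stone–Weierstrass arguments give no rate in the width. We adopt the network model of [LD26], but use none of its theorems.

Much of the literature on width concerns exact separation or inputs of bounded size. Continuous sum decompositions of arbitrary continuous set functions need latent dimension at least the size of the set [WFE22]. Dimension $2nd+1$ makes moments injective on multisets of at most $n$ points [AGA23]. One real coordinate matches the Weisfeiler–Leman test when no margin is required [BKR24], and Davidson and Dym [DD24] quantify the stability of separation on graphs of bounded size. Lower bounds that grow with the input size appear in [Lou20, ZB22]. We ask instead for uniform approximation of a given Lipschitz network on all sizes at once.

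Our tools come from high-dimensional geometry. Gaussian width has been propagated through feedforward layers in [Mau16, GSB16]. Sketching a distribution by generalized moments is the subject of [GBKT21], and simulating sparse circuits in randomly projected coordinates is studied in [HMVC24]. For fixed $d$, the exponent at $L=0$ is the classical one for convex hulls of sets with polynomial covering numbers [BP90, CKP99]. Lemma 6.2 is a variant of an inequality of Bousquet, Koltchinskii and Panchenko [BKP02]. It avoids a logarithmic loss by a small-ball argument in the spirit of Kuelbs and Li [KL93].

The closest antecedent of the compression theorem is the work of Cohen, DeVore, Petrova and Wojtaszczyk [CDPW22]. They combine random projection with Kirszbraun's theorem to construct a stable encoder and decoder for one compact set. We use the same two tools. Here the encoding must also be compatible with averaging, and the sets to be encoded are generated by repeated convex hulls and nonlinear maps. Controlling these sets, and showing that the resulting widths are necessary, is the main work.

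## 3 Preliminaries

Norms are Euclidean unless indicated, and $B^d_r$ is the closed ball of radius $r$ in $\mathbb R^d$. The letters $c,C$ denote positive absolute constants, and $c_L,C_L$ depend only on $L$. Their values may change between occurrences.

**Inputs.** Fix a bounded attribute set $X\subset\mathbb R^d$. An *input* is a probability space $(\Omega,\lambda)$ with a Markov kernel $P$ and a measurable signal $f:\Omega\to X$. We write $Ph(x)=\int h(y)P(x,dy)$.

For a finite graph, $\lambda$ is uniform on the vertices and $P(x,\cdot)$ is uniform on the neighbors of $x$. For a graphon-signal $(W,f)$, we take $\Omega=[0,1]$ and $P(x,dy)=W(x,y)\,dy/\deg_W(x)$. Nodes of degree zero receive $P(x,\cdot)=\delta_x$. The domain $\mathrm{WL}^d_{r,\alpha}$ of [LD26] consists of the graphon-signals with $X=B^d_r$ and $\deg_W\ge\alpha$ almost everywhere.

**Networks.** A depth-$L$ network consists of Lipschitz maps $\phi_0,\dots,\phi_L,\psi$ and computes

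$$h_0=\phi_0(f),\qquad h_t=\phi_t(h_{t-1},Ph_{t-1}),\qquad F=\psi\Big(\int h_L\,d\lambda\Big).$$

If $h_t$ takes values in $\mathbb R^{d_t}$, the *width* is $\max_t d_t$.

Suppose that $\phi_0$ is $\Lambda_0$-Lipschitz, that $\psi$ is $\Lambda_{L+1}$-Lipschitz, and that for $1\le t\le L$ there is $\theta_t\in[0,1]$ with

$$\|\phi_t(u,v)-\phi_t(u',v')\|^2\le\Lambda_t^2\big[(1-\theta_t)\|u-u'\|^2+\theta_t\|v-v'\|^2\big].\tag{1}$$

We then say that the network has *gain* at most $\Lambda=\Lambda_0\cdots\Lambda_{L+1}$. Every Lipschitz update satisfies (1) with $\theta_t=1/2$ and $\Lambda_t=\sqrt2\,\mathrm{Lip}(\phi_t)$. If $\phi_t$ has Lipschitz constants $a$ and $b$ in its two arguments, one can also take $\Lambda_t=a+b$ and $\theta_t=b/(a+b)$.

The network is *non-expansive* if all $\Lambda_t$ can be taken to be $1$. Dividing $h_t$ by $\Lambda_0\cdots\Lambda_t$ shows that a network of gain at most $\Lambda$ computes $\Lambda$ times the output of a non-expansive network of the same width.

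For a given network, $K_t\subset\mathbb R^{d_t}$ denotes the set of all values $h_t(x)$, over all nodes of all inputs, and $Q_t$ is its closed convex hull. These sets are bounded by induction. Every message $Ph_t(x)$ and every pooled vector $\int h_t\,d\lambda$ lies in $Q_t$.

**Gaussian tools.** Let $g$ be a standard Gaussian vector. The *Gaussian width* of a bounded set is $w(S)=\mathbb E\sup_{u\in S}\langle g,u\rangle$. It is unchanged by translations and closed convex hulls, and

$$w(S+S')=w(S\times S')=w(S)+w(S'),\qquad w(B^d_r)\le r\sqrt d.$$

For convex $Q$, the *local width* is

$$\omega(Q,\delta)=w\big(\{v\in Q-Q:\|v\|\le\delta\}\big)\le2w(Q).$$

A subset of $Q$ of diameter at most $\delta$ has Gaussian width at most $\omega(Q,\delta)/2$.

We use the following published results. The first four can be found in [Ver18], and the third is from [LMPV17].

* **Sudakov–Fernique.** If $\|y_i-y_j\|\le\|z_i-z_j\|$ for all $i,j$, then $w(\{y_i\})\le w(\{z_i\})$.
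* **Sudakov.** A bounded set $S$ is a union of at most $\exp(Cw(S)^2/\rho^2)$ sets of diameter at most $\rho$.
* **Matrix deviation.** If $S=-S$ is bounded and $A$ has $m$ rows of independent $N(0,1/m)$ entries, then $\mathbb E\sup_{v\in S}\big|\|Av\|-\|v\|\big|\le Cw(S)/\sqrt m$.
* **Concentration.** If $Y$ is $\delta$-Lipschitz, then $\Pr(Y(g)\le\mathbb EY(g)-s)\le e^{-s^2/(2\delta^2)}$ for $s\ge0$.
* **Gaussian correlation** [Roy14]. Closed convex origin-symmetric sets $E_1,\dots,E_n$ satisfy $\Pr(g\in\bigcap_iE_i)\ge\prod_i\Pr(g\in E_i)$.
* **Kirszbraun** [BL00]. A $1$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a $1$-Lipschitz extension to the whole space.
* **Garnaev–Gluskin** [GG84, FPRU10]. For $1\le m<n$, the kernel of any linear map $\mathbb R^n\to\mathbb R^m$ contains a vector $v$ with $\|v\|_1=1$ and $\|v\|\ge c\min\{1,\sqrt{\log(en/m)/m}\}$.

## 4 Gaussian width of node features

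Let $\xi_1,\dots,\xi_L$ be independent Bernoulli variables with means $\theta_1,\dots,\theta_L$, and put $p_k=\Pr(\xi_1+\dots+\xi_L=k)$. One may think of $p_k$ as the share of the network's sensitivity that is spent on attributes $k$ hops away.

**Theorem 4.1.** *Every non-expansive depth-$L$ network satisfies*

$$w(Q_L)\le w(X)\sum_{k=0}^L\sqrt{p_k}\le\big(2+\pi\sqrt L\big)^{1/2}w(X).$$

*For every choice of $\theta_1,\dots,\theta_L$, some network attains the first inequality.*

*Proof.* Take two nodes, possibly from different inputs, and let $\Delta$ denote the difference of a quantity between them. Put $\pi_{s,t}=\prod_{s<j\le t}(1-\theta_j)$. Iterating (1) in its first argument gives

$$\|\Delta h_t\|^2\le\pi_{0,t}\|\Delta f\|^2+\sum_{s<t}\theta_{s+1}\pi_{s+1,t}\|\Delta Ph_s\|^2.\tag{2}$$

For a nonnegative vector $b=(b_0,\dots,b_L)$, let $K(b)$ be the set of weighted histories $(\sqrt{b_t}\,h_t(x))_{t=0}^L$ of all nodes of all inputs. Define

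$$\beta(b)=\sum_tb_t\pi_{0,t},\qquad(\mathsf Sb)_s=\sum_{t>s}b_t\,\theta_{s+1}\pi_{s+1,t}.$$

Multiply (2) by $b_t$ and sum over $t$. The distance between two weighted histories is then at most the distance between the corresponding vectors

$$\Big(\sqrt{\beta(b)}\,f(x),\ \big(\sqrt{(\mathsf Sb)_s}\,Ph_s(x)\big)_{s=0}^L\Big).$$

All blocks of the second component are averages under the same measure $P(x,\cdot)$. That component therefore lies in the closed convex hull of $K(\mathsf Sb)$. By Sudakov–Fernique,

$$w(K(b))\le\sqrt{\beta(b)}\,w(X)+w(K(\mathsf Sb)).$$

Start from $b=(0,\dots,0,1)$ and iterate, using $\mathsf S^{L+1}=0$. For $k\ge1$, the entry $(\mathsf S^kb)_s$ is the probability that the $k$th success in the sequence $\xi_L,\xi_{L-1},\dots$ has index $s+1$. Hence $\beta(\mathsf S^kb)=p_k$, which also holds for $k=0$. This proves the first inequality.

The second is clear for $L=0$. Otherwise let $\mu=\sum_t\theta_t$ and $a_k=1+4(k-\mu)^2/L$. The variance of $\sum_t\xi_t$ is at most $L/4$, so $\sum_kp_ka_k\le2$. The sum of a nonnegative unimodal function over the integers is at most its maximum plus its integral, so $\sum_k1/a_k\le1+\pi\sqrt L/2$. Cauchy–Schwarz finishes the estimate.

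For equality, take $\phi_0=\mathrm{id}$ and $\phi_t(u,v)=(\sqrt{1-\theta_t}\,u,\sqrt{\theta_t}\,v)$. Then

$$\|\Delta h_L\|^2=\sum_kp_k\|\Delta P^kf\|^2.\tag{3}$$

At the first vertex of a directed path, the values $f,Pf,\dots,P^Lf$ are arbitrary elements of $X$. Thus $K_L$ contains an isometric copy of $\prod_k\sqrt{p_k}\,X$. □

## 5 Compression

The narrow network will track linear images $A_th_t$ of the wide features. Linear maps commute with averaging, so only the updates have to be rebuilt.

**Lemma 5.1 (projection).** *Let $Q$ be bounded and convex, $\delta>0$ and $0<\kappa<1$. If $m\ge1$ and $m\ge C\omega(Q,\delta)^2/(\kappa\delta)^2$, there is a linear map $A$ into $\mathbb R^m$ such that*

$$\big|\|Av\|^2-\|v\|^2\big|\le\kappa(\|v\|^2+\delta^2)\qquad(v\in Q-Q).$$

*Proof.* Matrix deviation gives an $A$ with $|\|Av\|-\|v\||\le\kappa\delta/3$ for all $v\in Q-Q$ of norm at most $\delta$. For these vectors, the squares differ by at most $\kappa\delta^2$. For a longer $v$, apply this to $\delta v/\|v\|$, which lies in $Q-Q$ by convexity. □

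The next lemma is a standard use of auxiliary orthogonal coordinates in Kirszbraun's theorem. Its point is that errors add in squares.

**Lemma 5.2 (extension).** *Let $(z_i)_{i\in I}$ and $(y_i)_{i\in I}$ be families in Euclidean spaces with $\|y_i-y_j\|^2\le q\|z_i-z_j\|^2+2\zeta^2$ for all $i,j$. There is a $\sqrt q$-Lipschitz map $G$ such that*

$$\|G(z)-y_i\|^2\le q\|z-z_i\|^2+\zeta^2\qquad\text{for all }z\text{ and }i.$$

*Proof.* Let $(e_i)$ be the standard basis of $\ell^2(I)$. The assignment $(\sqrt q\,z_i,\zeta e_i)\mapsto y_i$ is well defined and $1$-Lipschitz. Extend it to $\bar G$ by Kirszbraun's theorem, and set $G(z)=\bar G(\sqrt q\,z,0)$. □

**Proposition 5.3.** *Let $F$ be a non-expansive depth-$L$ network, and let $m\ge1$ satisfy*

$$m\ge C(L+1)^2\,\varepsilon^{-2}\max_{t\le L}\omega(Q_t,\varepsilon)^2.$$

*There are linear maps $A_t$ and a depth-$L$ network $\tilde F$ of width $m$ and gain at most $\sqrt2$ such that, on every input and at every node,*

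$$\|\tilde h_t-A_th_t\|\le\varepsilon,\qquad\|\tilde\psi(\tilde h_L)-\psi(h_L)\|\le\varepsilon,\qquad\|\tilde F-F\|\le\varepsilon.$$

*Proof.* Put $\kappa=1/(4(L+2))$ and $q=(1+\kappa)/(1-\kappa)$. Then $q^{L+2}\le e^{4/7}<2$. Write $N(v)=\|v\|^2+\varepsilon^2$. Lemma 5.1 gives maps $A_t$ with

$$(1-\kappa)N(v)\le N(A_tv)\le(1+\kappa)N(v)\qquad(v\in Q_t-Q_t).\tag{4}$$

For $1\le t\le L$, associate with each node of each input the pair

$$z=\big(\sqrt{1-\theta_t}\,A_{t-1}h_{t-1}(x),\ \sqrt{\theta_t}\,A_{t-1}Ph_{t-1}(x)\big),\qquad y=A_th_t(x).$$

By (4), (1), and (4) again, any two such pairs satisfy

$$N(\Delta y)\le(1+\kappa)\big[(1-\theta_t)N(\Delta h_{t-1})+\theta_tN(\Delta Ph_{t-1})\big]\le qN(\Delta z).$$

This is the hypothesis of Lemma 5.2 with $\zeta^2=(q-1)\varepsilon^2/2$. Let $G_t$ be the resulting map and define

$$\tilde\phi_t(u,v)=G_t\big(\sqrt{1-\theta_t}\,u,\sqrt{\theta_t}\,v\big).$$

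The inequality $N(\Delta y)\le qN(\Delta z)$ also holds for the pairs $(z,y)=(a,A_0\phi_0(a))$ with $a\in X$, and for the pairs $(A_Lu,\psi(u))$ with $u\in Q_L$. Apply Lemma 5.2 to these families to define $\tilde\phi_0$ and $\tilde\psi$. The narrow network has gain at most $q^{(L+2)/2}\le\sqrt2$.

Let $E_t$ be the supremum of $\|\tilde h_t-A_th_t\|$ over all nodes and inputs. Let $E_{L+1}$ be the supremum of the node and graph output errors, and put $E_{-1}=0$. Averaging commutes with $A_t$, so messages and pooled vectors at layer $t$ also have error at most $E_t$. Lemma 5.2 therefore gives

$$E_t^2+\varepsilon^2/2\le q\,\big(E_{t-1}^2+\varepsilon^2/2\big)\qquad(0\le t\le L+1).$$

Hence $E_t^2\le(q^{L+2}-1)\varepsilon^2/2\le\varepsilon^2$. □

**Theorem 5.4 (compression).** *Let $F$ be a depth-$L$ network of gain at most $\Lambda$, with arbitrary width and output dimension. For every $\varepsilon>0$ there is a depth-$L$ network of gain at most $\sqrt2\Lambda$ and width at most*

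$$1+C(L+1)^{5/2}\,\frac{\Lambda^2w(X)^2}{\varepsilon^2}$$

*whose node and graph outputs are within $\varepsilon$ of those of $F$ on every input.*

*Proof.* Rescale to a non-expansive network and accuracy $\varepsilon/\Lambda$. Theorem 4.1, applied to the first $t$ layers, gives $\omega(Q_t,\delta)^2\le4(2+\pi\sqrt L)\,w(X)^2$ for every $\delta$. Apply Proposition 5.3. □

For $X=B^d_r$ we have $w(X)^2\le r^2d$. For a vocabulary of $V$ unit vectors, such as one-hot labels, we have $w(X)^2\le2\log V$.

**Consequence for separation.** Let $D(G,G')$ be the supremum of $|F(G)-F(G')|$ over scalar non-expansive depth-$L$ networks, and let $D_m$ be the supremum over those of width at most $m$. The proof above gives

$$D_m\le D\le\sqrt2\,D_m+C(L+1)^{5/4}\,w(X)/\sqrt m.$$

Thus, up to a constant factor, narrow networks recover the separating power of the whole bounded-Lipschitz class at rate $m^{-1/2}$.

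## 6 Optimal width at fixed depth

In this section and the next, $X=B_1^d$. Let $m_L(d,\varepsilon)$ be the least $m$ with the following property: every scalar non-expansive depth-$L$ network is within $\varepsilon$ of some depth-$L$ network of width at most $m$, on all finite simple attributed graphs without isolated vertices. The approximating network may have any gain.

Put $\operatorname{Log}_1x=\max\{1,\log x\}$ and $\operatorname{Log}_{t+1}=\operatorname{Log}_1\circ\operatorname{Log}_t$.

**Theorem 6.1 (optimal width).** *For every $L\ge0$, $d\ge1$ and $0<\varepsilon\le c_L$,*

$$m_L(d,\varepsilon)\asymp\begin{cases}d\,\varepsilon^{-2d/(d+2)},&L=0,\\[2pt] d\,\varepsilon^{-2}\big(\operatorname{Log}_L(1/\varepsilon)\big)^{-2/d},&L\ge1,\end{cases}$$

*with implied constants depending only on $L$. The upper bounds hold on all inputs, with approximants of gain at most $\sqrt2$.*

**Upper bound.** We need to estimate the local widths in Proposition 5.3 more precisely.

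**Lemma 6.2.** *If $S$ is a union of $n$ bounded sets, each of Gaussian width at most $\gamma$, then*

$$\omega(\overline{\mathrm{conv}}\,S,\delta)\le8\gamma+3\delta\sqrt n.$$

*Proof.* We may assume that $\gamma>0$ and that the sets $S_i$ are nonempty. Choose $s_i\in S_i$, and let $\Pi$ be the orthogonal projection onto the span of these points. Since $0\in\Pi^\perp S_i$,

$$\mathbb E\sup_{u\in S_i}|\langle g,\Pi^\perp u\rangle|\le2w(\Pi^\perp S_i)\le2\gamma.$$

The event that this supremum is at most $4\gamma$ is closed, convex and symmetric, and has probability at least $1/2$. By Gaussian correlation, all $n$ events hold with probability at least $2^{-n}$.

Let $V$ be the set of differences of points of $\overline{\mathrm{conv}}\,S$ that have norm at most $\delta$. The function $Y(g)=\sup_{v\in V}\langle g,\Pi^\perp v\rangle$ is $\delta$-Lipschitz, and it is at most $8\gamma$ when all the events hold. Concentration gives $\mathbb EY\le8\gamma+\delta\sqrt{2n\log2}$. Finally,

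$$w(V)\le\mathbb EY+\delta\,\mathbb E\|\Pi g\|\le\mathbb EY+\delta\sqrt n.\qquad\square$$

**Lemma 6.3.** *For a non-expansive depth-$L$ network, write $\omega_t(\delta)=\omega(Q_t,\delta)$. Then*

$$\omega_0(\delta)\le C\sqrt d\,\delta^{2/(d+2)}\qquad(\delta>0),$$

$$\omega_t(\delta)\le C_L\sqrt d\,\big(\operatorname{Log}_t(1/\delta)\big)^{-1/d}\qquad(1\le t\le L,\ 0<\delta\le1).$$

*Proof.* Theorem 4.1 always gives $\omega_t\le2w(Q_t)\le C(t+1)^{1/4}\sqrt d$. We call this the global bound.

*Layer zero.* Let $\rho=3\delta^{2/(d+2)}$. If $\rho>1$, the global bound suffices. Otherwise cover $B^d_1$ by at most $(3/\rho)^d$ balls of radius $\rho$. The images of these pieces under $\phi_0$ have Gaussian width at most $\rho\sqrt d$, and Lemma 6.2 gives the claim.

*A recursion.* Suppose $Q_t$ is a union of $n$ sets of diameter at most $\rho$. Each has Gaussian width at most $\omega_t(\rho)/2$. By (1) and Sudakov–Fernique, the image under $\phi_{t+1}$ of a product of two such sets has Gaussian width at most $\omega_t(\rho)$. These $n^2$ images cover $K_{t+1}$. Lemma 6.2 yields

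$$\omega_{t+1}(\delta)\le8\omega_t(\rho)+3\sqrt\delta\qquad\text{if }n\le\delta^{-1/2}.\tag{5}$$

The last term is harmless, since $\sqrt\delta\le1/\operatorname{Log}_1(1/\delta)$. Put $x=\log(1/\delta)$. The global bound handles $x\le1$, so assume $x>1$.

*Layer one.* By Sudakov's inequality and the estimate for $\omega_0$, a subset of $Q_0$ of diameter at most $2s$ splits into at most $\exp(Cd\,s^{-2d/(d+2)})$ sets of diameter at most $s$. Apply this at the scales $s=2^j\rho$, from large $j$ down to $j=0$. Since $2d/(d+2)\ge2/3$, summing the geometric series gives a cover of $Q_0$ with

$$\log n\le C'd\,\rho^{-2d/(d+2)}.$$

Choose $\rho$ so that the right side is $x/2$. Then $\rho^{2/(d+2)}=(2C'd/x)^{1/d}\le Cx^{-1/d}$, and (5) gives the estimate for $\omega_1$.

*Later layers.* Let $t\ge1$. Sudakov's inequality and the global bound give a cover of $Q_t$ with $\log n\le Bd/\rho^2$, where $B\ge1$ depends only on $L$.

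If $x\le(2Bd)^2$, then $(\operatorname{Log}_{t+1}(1/\delta))^{1/d}\le C_L$, and the global bound suffices. Otherwise take $\rho=x^{-1/4}$, so that $\log n\le x/2$. Induction on $t$ shows that $\operatorname{Log}_t(x^{1/4})\ge\frac14\operatorname{Log}_tx$, and $\operatorname{Log}_tx=\operatorname{Log}_{t+1}(1/\delta)$. Now (5) completes the induction. □

For $L\ge1$, every estimate in Lemma 6.3 is at most $C_L$ times the estimate for $t=L$. At $t=0$ this uses $\delta^{2d/(d+2)}\le\sqrt\delta\le1/\operatorname{Log}_1(1/\delta)$. Proposition 5.3 now proves the upper bounds in Theorem 6.1.

**Lower bound.** A *pooled model of dimension $m$* is a function

$$G\longmapsto\tilde\psi\Big(\frac1{|V(G)|}\sum_{x\in V(G)}\chi(x)\Big),$$

where $\tilde\psi:\mathbb R^m\to\mathbb R$ is continuous and $\chi(x)$ depends only on the attributed connected component rooted at $x$. This includes every scalar network of width at most $m$, of any depth and with any local aggregation.

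Consider a finite attributed rooted tree with all leaves at depth $L$. Its *root feature* is the value of $h_L$ at the root when each vertex averages over its children only.

**Lemma 6.4.** *Suppose that, for a non-expansive depth-$L$ network with $d_L=2n$, some $2n$ such trees have root features $\rho e_1,\dots,\rho e_{2n}$. Use the $1$-Lipschitz readout $\psi(y,y')=\|y-y'\|/\sqrt2$, where $y,y'\in\mathbb R^n$. If a pooled model of dimension $m<n$ is within $\varepsilon$ of this network on all finite simple graphs without isolated vertices, then*

$$\varepsilon\ge c\rho\min\Big\{1,\sqrt{\log(n/m)/m}\Big\}.\tag{6}$$

*Proof.* We first show that each root feature is a limit of pooled vectors of such graphs. For $L=0$, use one edge whose endpoints both carry the attribute of the root.

For $L\ge1$, replace the root by a class of $N^{L+1}$ vertices and every other tree vertex by a class of $N^L$ vertices, keeping the attributes. Join each root vertex to one vertex of each child class, so that every child vertex has $N$ root neighbors. Replace a tree edge between depths $j\ge1$ and $j+1$ by an $N^{j+1}$-regular bipartite graph.

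Features are constant on classes. A vertex at depth $1\le j<L$ has $N^j$ neighbors in its parent class and $N^{j+1}$ in each child class. Features are bounded and updates are continuous. Induction on $t$ therefore shows that, as $N\to\infty$, the feature $h_t$ at depths at most $L-t$ tends to its value in the tree. The root class contains a fraction $1-o(1)$ of the vertices, so the pooled vector tends to the root feature.

Fix $\beta>0$, and choose graphs $G_i$ whose pooled vectors are within $\beta$ of $\rho e_i$. For a rational probability vector $\nu\in\mathbb R^{2n}$, form a disjoint union in which copies of $G_i$ occupy a fraction $\nu_i$ of the vertices. The pooled model outputs $\tilde\psi(B\nu)$ for a fixed linear map $B:\mathbb R^{2n}\to\mathbb R^m$. Thus

$$|\psi(\rho\nu)-\tilde\psi(B\nu)|\le\varepsilon+\beta.$$

By continuity this holds for all probability vectors $\nu$.

Apply Garnaev–Gluskin to the map $v\mapsto B(v,-v)$. For the resulting $v$, let $\nu=(v_+,v_-)$ consist of its positive and negative parts, and let $\nu'=(|v|/2,|v|/2)$. Both are probability vectors, and $B\nu=B\nu'$. But $\psi(\rho\nu)=\rho\|v\|/\sqrt2$ and $\psi(\rho\nu')=0$. Hence $2(\varepsilon+\beta)\ge\rho\|v\|/\sqrt2$. Letting $\beta\to0$ gives (6). □

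We also use a standard packing bound [FPRU10]:

$$\text{an $M$-set has at least }(M/4k)^{k/2}\text{ subsets of size $k\le M$ with pairwise intersections smaller than }k/2.\tag{7}$$

Indeed, a random $k$-subset shares at least $k/2$ elements with a given one with probability at most $2^k(k/M)^{k/2}$, so greedy selection works. Recall also that, by comparison of volumes, $B^d_1$ contains $M$ points at pairwise distances at least $M^{-1/d}$.

*Proof of the lower bounds in Theorem 6.1.* Let $m=m_L(d,\varepsilon)$.

For $L=0$, put $n=\lceil e^dd\,\varepsilon^{-2d/(d+2)}\rceil$ and $\rho=(2n)^{-1/d}/2\ge c\varepsilon^{2/(d+2)}$. Send $2n$ separated attributes to the vectors $\rho e_i$, and extend by Kirszbraun's theorem. We may assume $m\le d\varepsilon^{-2d/(d+2)}$, so $\log(n/m)\ge d$. Since $\rho\ge c\varepsilon^{2/3}$, the minimum in (6) cannot equal $1$ for small $\varepsilon$. Thus $m\ge cd\rho^2/\varepsilon^2$, as required.

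Let $L\ge1$. For $1\le t\le L$, define

$$k_t=\big\lceil\operatorname{Log}_{L+1-t}(1/\varepsilon)\big\rceil,\qquad\log_2M_t=4^{L+2-t}d\,k_1\cdots k_t,$$

and put $M_0=4k_1\,2^{2\cdot4^{L+1}d}$. Choose a set $\mathcal T_0\subset B^d_1$ of $M_0$ points at pairwise distances at least $M_0^{-1/d}$.

Next choose a family $\mathcal T_t$ of $M_t$ subsets of $\mathcal T_{t-1}$, each of size $k_t$, with pairwise intersections smaller than $k_t/2$. For $t=1$ this is exactly (7). For $t\ge2$ we have

$$4k_t\le8e^{k_{t-1}}\le2^{8k_{t-1}}\le M_{t-1}^{1/2},$$

so (7) supplies at least $M_{t-1}^{k_t/4}=M_t$ subsets.

Each $\tau\in\mathcal T_t$ defines a tree of height $t$. For $t=0$ it is a single vertex with attribute $\tau$. Otherwise its root has attribute $0$, and its subtrees are those of the elements of $\tau$.

Put $\rho_0=M_0^{-1/d}/2$ and $\rho_t=\rho_{t-1}/(2\sqrt{k_t})$. Define $\phi_0(a)=\rho_0e_a$ on $\mathcal T_0$, and let $\phi_t$ depend only on its message, by

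$$\frac{\rho_{t-1}}{k_t}\mathbf 1_\tau\longmapsto\rho_te_\tau\qquad(\tau\in\mathcal T_t).$$

These messages are at pairwise distances at least $\rho_{t-1}/\sqrt{k_t}=2\rho_t$. All the assignments are therefore $1$-Lipschitz and extend to a non-expansive network with $\theta_t=1$. By induction, the tree $\tau\in\mathcal T_L$ has root feature $\rho_Le_\tau$.

Write $K=k_1\cdots k_L$ and $n=M_L/2$. We may assume $m\le d/\varepsilon^2$. Then $\log m\le3dK$, whereas $\log n\ge10dK$. Also

$$\rho_L^2=4^{-L}\rho_0^2/K\ge c_L\,k_1^{-2/d}/K\ge c_L\big(\operatorname{Log}_1(1/\varepsilon)\big)^{-L-2}.$$

For $\varepsilon\le c_L$, the minimum in (6) again cannot equal $1$. Therefore

$$m\ge c\,\rho_L^2\,dK/\varepsilon^2\ge c_L\,d\,\varepsilon^{-2}k_1^{-2/d}.$$

Since $k_1\le2\operatorname{Log}_L(1/\varepsilon)$, the theorem follows. □

## 7 Depth and the degree floor

**Dependence on depth.** The polynomial factor in Theorem 5.4 cannot be removed.

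**Theorem 7.1.** *If $L\ge1$ and $e^{-d\sqrt L/100}\le\varepsilon\le c$, then $m_L(d,\varepsilon)\ge c\,d\sqrt L/\varepsilon^2$.*

*Proof.* Use the network in (3) with all $\theta_t=1/2$. By Stirling's formula, the $\lceil\sqrt L\rceil$ indices $k$ nearest to $L/2$ have $p_k\ge c/\sqrt L$. On a rooted path of length $L$, place attributes from $\{\pm d^{-1/2}\}^d$ at these depths and $0$ elsewhere.

These choices are sign patterns of length $D=d\lceil\sqrt L\rceil$. By Hoeffding's inequality and greedy selection, at least $e^{D/8}$ patterns have pairwise Hamming distances at least $D/4$. By (3), their root features are separated by an absolute constant.

The assumptions on $\varepsilon$ force $D$ to be large. Put $n=\lfloor e^{D/8}/2\rfloor$. Compose $\phi_L$ with a $1$-Lipschitz map that sends $2n$ of these features to $\rho e_1,\dots,\rho e_{2n}$, where $\rho$ is an absolute constant. If $m=m_L(d,\varepsilon)\le D/\varepsilon^2$, then $\log(n/m)\ge D/20$. For small $\varepsilon$, (6) gives $m\ge cD/\varepsilon^2$. □

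**Degree floor.** Lemma 6.4 uses disjoint unions of many graphs, which violate a degree floor. A different argument shows that the exponent $2$ persists on the domain of [LD26].

**Theorem 7.2.** *Let $0<\alpha<1$, $d\ge1$ and $0<\varepsilon\le c(1-\alpha)$. There is a scalar non-expansive depth-one network $F$ with the following property. Every mean-aggregation network of depth $L'$ and width $m$ that is within $\varepsilon$ of $F$ on $\mathrm{WL}^d_{1,\alpha}$ satisfies*

$$(L'+1)\,m\ge\frac{c(1-\alpha)^2}{\varepsilon^2\log^4(1/\varepsilon)}.$$

*This holds even if its maps are discontinuous.*

*Proof.* Fix $k\ge1$ and put $M=16k$. By (7), there is a family $\mathcal T$ of $n=2^k$ subsets of $\{1,\dots,M\}$, each of size $k$, with pairwise intersections smaller than $k/2$. On a diameter of $B_1^d$, choose points $a_*,a_1,\dots,a_M$ with spacing $1/(8k)$.

For a probability vector $\nu$ on $\mathcal T$, partition $[0,1]$ into sets $I_i$ of measure $1/(2M)$ with attribute $a_i$, and sets $J_\tau$ of measure $\nu_\tau/2$ with attribute $a_*$. Let $W_\nu=1$ between $I_i$ and $J_\tau$ when $i\in\tau$, and $W_\nu=\alpha$ elsewhere. These graphon-signals lie in $\mathrm{WL}^d_{1,\alpha}$.

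*The target.* Put $\phi_0(a_*)=0$ and $\phi_0(a_i)=e_i/M$. A node of $J_\tau$ has degree $\bar\alpha=\alpha+(1-\alpha)/32$ and receives the message

$$b_\tau=\frac{\alpha\mathbf 1+(1-\alpha)\mathbf 1_\tau}{2M^2\bar\alpha},$$

which does not depend on $\nu$. These messages are at pairwise distances at least $2\rho$, where $\rho=(1-\alpha)k^{-3/2}/1024$.

Set $\phi_1(0,b_\tau)=\rho e_\tau$, and $\phi_1(e_i/M,b)=0$ for all $i$ and $b$. The assignments defining $\phi_0$ and $\phi_1$ are non-expansive, the latter with $\theta_1=1/2$, and we extend them by Kirszbraun's theorem. The pooled vector is $\rho\nu/2$. Let $\bar\nu$ be the uniform vector, and choose the readout $\psi(y)=\|y-\rho\bar\nu/2\|$.

*The approximant.* Let $\tilde h_t(\tau)$ be its feature on $J_\tau$ when $\nu=\bar\nu$. Consider the subspace of vectors $v\in\mathbb R^{\mathcal T}$ satisfying

$$\sum_{\tau\ni i}v_\tau=0,\qquad\sum_{\tau\ni i}v_\tau\tilde h_t(\tau)=0\qquad(1\le i\le M,\ 0\le t\le L').$$

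Its codimension is at most $32k(L'+1)m$. Summing over $i$ shows that the corresponding sums over all $\tau$ also vanish. Hence, if $\bar\nu+v\ge0$, replacing $\bar\nu$ by $\bar\nu+v$ preserves every class degree. By induction on $t$, it preserves every message and feature. It therefore preserves the pooled vector and the output.

Suppose the codimension is at most $n/2$. A vertex $v$ of the intersection of the subspace with $[-1/n,1/n]^n$ has at least $n/2$ coordinates equal to $\pm1/n$. Thus $\|v\|\ge(2n)^{-1/2}$. The target changes by $\rho\|v\|/2$ while the approximant does not change, so $\varepsilon\ge\rho/(6\sqrt n)$.

Choose the largest $k$ for which $\varepsilon<\rho/(6\sqrt n)$. Then $(L'+1)m>n/(64k)$. We have $k\le C\log(1/\varepsilon)$, and maximality gives $n\ge c(1-\alpha)^2\varepsilon^{-2}k^{-3}$. □

## 8 Residual networks and attention

Attention weights vary from layer to layer, so the proof of Theorem 4.1 does not apply. A residual stream, however, lets us use one projection for all layers.

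Let $X\subset B^d_1$. A *residual attention network* has $1$-Lipschitz maps $\phi_0$ and $\psi$, disjoint finite sets $J_t$ of heads, and updates

$$h_t=h_{t-1}+\sum_{j\in J_t}\varphi_j(h_{t-1},P_jh_{t-1}),\qquad P_j(x,dy)\propto e^{s_j(h_{t-1}(x),h_{t-1}(y))}P(x,dy).$$

Assume that $\varphi_j$ is $\tau_j$-Lipschitz, with $\sum_t\sum_{j\in J_t}\tau_j\le T$. Assume also that each score $s_j$ is $\sigma$-Lipschitz on the bounded set $K_{t-1}\times K_{t-1}$. This allows dot-product scores, and $P$ may encode a graph or a causal mask.

**Theorem 8.1.** *For $0<\varepsilon\le1$, such a network is within $\varepsilon$, in node and graph outputs on every input, of a network of the same form with the same layers and heads and width at most*

$$1+C(T,\sigma)\,w(X)^2/\varepsilon^2.$$

*Each Lipschitz bound increases by a factor of at most $\sqrt2$. The constant $C(T,\sigma)$ depends only on $T$ and $\sigma$.*

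*Proof.* Define convex sets $\hat Q_t$ containing all features and their averages by

$$\hat Q_0=Q_0,\qquad U_j=\varphi_j(\hat Q_{t-1}\times\hat Q_{t-1}),\qquad\hat Q_t=\hat Q_{t-1}+\sum_{j\in J_t}\overline{\mathrm{conv}}\,U_j.$$

Sudakov–Fernique gives $w(U_j)\le2\tau_jw(\hat Q_{t-1})$, and the same inequality holds for diameters. Hence

$$\sum_jw(U_j)\le w(\hat Q_L)\le e^{2T}w(X),\qquad\operatorname{diam}\hat Q_t\le R:=2e^{2T}.$$

For a linear map $A$, put $\eta(S)=\sup_{v\in S-S}|\|Av\|-\|v\||$. Matrix deviation and linearity of expectation give an $A$ with $m$ rows such that

$$\eta:=\eta(\hat Q_L)+\sum_j\eta(U_j)\le Ce^{2T}w(X)/\sqrt m.$$

We will choose $m$ so that $\eta\le1$. The sets $\hat Q_t-\hat Q_t$ increase with $t$, so $\eta(\hat Q_t)\le\eta$ for every $t$.

Lemma 5.2 has the following consequence. If $\|y_i-y_j\|\le\tau\|z_i-z_j\|+\zeta$, then some $\sqrt2\tau$-Lipschitz map $G$ satisfies $\|G(z)-y_i\|\le\sqrt2\tau\|z-z_i\|+\zeta$. We define the narrow maps by applying this to four families.

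| Map | Index set | $z$ | $y$ | $\tau$ | $\zeta$ |
|---|---|---|---|---|---|
| $\tilde\phi_0$ | $a\in X$ | $a$ | $A\phi_0(a)$ | $1$ | $\eta$ |
| $\tilde\varphi_j$ | $u,v\in\hat Q_{t-1}$ | $(Au,Av)$ | $A\varphi_j(u,v)$ | $\tau_j$ | $\sqrt2\tau_j\eta+\eta(U_j)$ |
| $\tilde s_j$ | $u,v\in K_{t-1}$ | $(Au,Av)$ | $s_j(u,v)$ | $\sigma$ | $\sqrt2\sigma\eta$ |
| $\tilde\psi$ | $u\in\hat Q_L$ | $Au$ | $\psi(u)$ | $1$ | $\eta$ |

Let $E_t=\sup\|\tilde h_t-Ah_t\|$, so that $E_0\le\eta$. At layer $t$, the narrow and wide scores differ by at most $2\sigma(E_{t-1}+\eta)$.

If two score functions differ by at most $b$, the corresponding attention averages of a vector-valued function differ by at most $b$ times the diameter of its range. To see this, interpolate the scores linearly: the derivative of the average is the covariance of the function with the score difference. The range of $Ah_{t-1}$ has diameter at most $R+1$, so

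$$\|\tilde P_j\tilde h_{t-1}-AP_jh_{t-1}\|\le E_{t-1}+2\sigma(R+1)(E_{t-1}+\eta).$$

With $B=3+3\sigma(R+1)$, the error bound for $\tilde\varphi_j$ now yields

$$E_t+\eta\le\Big(1+B\sum_{j\in J_t}\tau_j\Big)(E_{t-1}+\eta)+\sum_{j\in J_t}\eta(U_j).$$

Therefore $E_L+\eta\le3e^{BT}\eta$, and the output errors are at most $\sqrt2E_L+\eta\le5e^{BT}\eta$. Taking $m\ge Ce^{(4+2B)T}w(X)^2/\varepsilon^2$ makes this at most $\varepsilon$ and also ensures $\eta\le1$. □

## 9 Discussion and limitations

Our results bound the dimension of what nodes store and exchange. They do not bound the number of parameters inside an update. The Kirszbraun extensions may be expensive to implement, and we do not show that training finds them. The gain can also be exponential in the depth unless the layers are normalized.

Two gaps remain. The exponent of the depth lies between $1/2$ and $5/2$. The factor $\sqrt L$ comes from the geometry of the features and is necessary, while the additional $L^2$ comes from rebuilding the network one layer at a time. Under a degree floor, at fixed $d$ and $L\ge1$, we determine the exponent of $1/\varepsilon$ but not the logarithmic factors.

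Finally, the upper bounds use Euclidean geometry and aggregation by convex combinations. We make no claim for other feature norms, for coordinatewise maxima, or for sums over neighborhoods of unbounded size. Nor do the upper bounds apply to every functional that is Lipschitz in the mean-DIDM distance. They apply to networks of bounded gain and to their uniform limits.
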